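\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb R}
\newcommand{\Int}{\mathbb Z}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Bb}{\mathcal B}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\win}[1]{\langle #1\rangle}
\newcommand{\Rinc}{R_{\mathrm{inc}}}
\newcommand{\Rexe}{R_{\mathrm{exe}}}
\newcommand{\amin}{a_{\min}}
\newcommand{\IN}{\mathsf{in}}
\newcommand{\OUT}{\mathsf{out}}
\DeclareMathOperator{\diag}{diag}

\title{One Wall Makes Safe Scheduling of\\ Linear-Rate Multi-Mode Systems Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}
\allowdisplaybreaks

\begin{abstract}
In a linear-rate multi-mode system a controller switches freely between finitely
many modes, each of which drives the temperature of every zone exponentially
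towards a target. When the zones are isolated and the safe set is a box, safe
controllability from an interior state is known to be decidable in polynomial time.
We prove a dichotomy. Fix a group of zones, nonnegative rational conductances
between them and a full-dimensional rational polytope as their safe set, add 45
isolated zones with safe intervals, and let the modes be the input. Unless all
conductances vanish and the polytope is a box, safe controllability is undecidable.
In particular, one heat-conducting wall suffices. Moreover, no decidable condition
separates the systems with a limit cycle strictly inside the safe set from those
that leave it from every state under every controller. For isolated zones and a
box, we show that safe point-to-point reachability is undecidable, and so is the
threshold problem for the optimal average cost once the cost includes the
temperature of one zone.
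\end{abstract}

\section{Introduction}

The electricity bill of a large building depends on its peak demand as well as on
its total consumption. This gives a reason to coordinate the heating and cooling
units, so that they take turns while every zone stays comfortable. Nghiem et
al.~\cite{NBMP11} posed this as a scheduling problem, and Wojtczak~\cite{Woj13}
generalised their model to \emph{linear-rate multi-mode systems} (MMSs). In mode
$m$ the temperature of zone $i$ obeys $\dot x_i=b^m_i-a^m_ix_i$ with $a_i^m>0$. A
mode can thus set both the heat supplied to a zone and the rate at which the zone
responds, as happens when it changes an air flow. Wojtczak showed that whether the
state can be kept in a box forever, starting from its interior, depends only on the
existence of suitable frequencies of the modes. These can be found by linear
programming and implemented by fast periodic switching.

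Real zones exchange heat, and interaction between zones is one of the extensions
proposed in~\cite{Woj13}. If the rates $a_i^m$ do not depend on the mode, heat
exchange does little harm. The time average of a safe trajectory then yields a safe
equilibrium of an average of the modes, and any such equilibrium in the interior of
the safe set can be approximated by fast switching. So a linear program decides
long-run schedulability in all but borderline cases; conditions of this kind
underlie the green scheduling approach~\cite{Ngh12}. Mode-dependent rates alone and
heat exchange alone both lead to linear programming, and it is natural to look for
a schedulability test that covers the two together.

We show that there is no such test, even for a building in which just two zones
share a wall, and even if the test may give any answer in the borderline cases. The
same happens when the box is replaced by a polytope of any other shape, for instance
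by bounding the temperature difference between two zones.

\vspace{1em}
\noindent{\bf Related work.}
The classical undecidability proofs for hybrid automata~\cite{HKPV98}, including
those for a robust semantics~\cite{HR00}, use guards and resets, and an MMS has
neither. For \emph{constant-rate} MMSs, safe schedulability and safe reachability
in arbitrary convex polytopes are decidable in polynomial time~\cite{ATW12}.
Undecidability arises for that model with nonconvex safe sets or temporal
specifications~\cite{KKSTT17,BOS23}. Our way of passing a unit of mass between
variables resembles the construction in~\cite{KKSTT17}, but we have to enforce it
within a convex set.

For continuous-time switching between general matrices, Ouaknine et
al.~\cite{OPSW19} proved that membership in matrix-exponential semigroups is
undecidable. Shevchenko, Liu and Liu~\cite{SLL26} recently proved that uniform
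stability is undecidable, also by moving a vector between blocks of coordinates.
Their computation is stored in mode-dependent off-diagonal entries, and their
systems are never asymptotically stable. Our systems contract in every mode, and
their off-diagonal part is prescribed in advance and cannot be switched.

We use the encoding of Turing machines by piecewise affine maps
from~\cite{Moo90,KCG94}. To deal with all initial states at once we use Hooper's
theorem on immortality~\cite{Hoo66}, following Blondel et al.~\cite{BBKPT01}. The
form of our main result, which contrasts a periodic solution with no solution at
all, is that of the Gurevich--Koryakov theorem on tilings~\cite{GK72}.

\vspace{1em}
\noindent{\bf Results.}
A \emph{layout} consists of a group of zones, nonnegative rational conductances
between them and a full-dimensional rational polytope of safe temperatures. We fix
a layout, add isolated zones with safe intervals, and take the list of modes as the
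input. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:safe}, classifies
all layouts. A box without walls is the polynomial-time case of~\cite{Woj13}. For
every other layout, safe controllability from an interior state is undecidable with
45 added zones.

In the positive instances that we construct, a periodic controller has a limit cycle
in the interior of the safe set. In the negative ones, every trajectory leaves the
safe set within a bounded time, even under infinitely fast switching. The result
therefore holds whether the initial state is given or can be chosen, whether the
safe set is open or closed, and whether controllers have to be periodic, feasible,
non-Zeno or just measurable. It does not rely on a prescribed minimum dwell time.

The proof has three steps. First, isolated zones execute a program, provided that
the controller respects certain guards. Second, a single wall or slanted facet
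makes violations of the guards costly: they have to be paid for out of rewards
issued by the program. Third, the program issues a reward on acceptance, and makes
it too small to pay for faking the computation that led to it. An honest reward
moves the system into the interior of the safe set, while a dishonest one never
covers its own cost.

Section~\ref{sec:optimal} deduces that for these layouts the minimum peak cost
cannot be approximated within any constant factor. The remaining results need no
walls and use a box. Comparing the optimal average cost with a threshold is
undecidable when one temperature is added to the cost (Theorem~\ref{thm:cost}).
Safe reachability between two interior points is undecidable too
(Theorem~\ref{thm:reach} in Section~\ref{sec:reach}), in contrast with the
constant-rate case.

\section{Multi-Mode Systems with Walls}
\label{sec:model}

We write $\norm{\cdot}$ for the maximum norm and its operator norm, $\one$ for the
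all-ones vector, and $[P]$ for the number that is $1$ if $P$ holds and $0$
otherwise. Polytopes are compact and convex, and a box is a product of closed
intervals. For a function $g:\Real\to\Real_{\ge0}$ we put
$\win g=\sup_t\int_t^{t+1}g$. All input numbers are rational.

\begin{definition}
An MMS with walls is a tuple $\Hh=(M,N,A,B,\kappa)$. Here $M$ is a finite nonempty
set of modes, $N$ is the number of zones, $A=(a_i^m)$ lists positive rates,
$B=(b_i^m)$ lists offsets, and $\kappa=(\kappa_{ij})$ is a nonnegative matrix of
conductances with zero diagonal. In mode $m$,
\begin{equation}\label{eq:dyn}
 \dot x_i=b_i^m-a_i^mx_i+\sum_j\kappa_{ij}(x_j-x_i),\qquad 1\le i\le N .
\end{equation}
Zone $i$ is \emph{isolated} if $\kappa_{ij}=\kappa_{ji}=0$ for all $j$.
\end{definition}

The model of~\cite{Woj13} is the case $\kappa=0$. We allow $\kappa$ to be
asymmetric, which accounts for different heat capacities. By \emph{one wall} we mean
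that $\kappa_{12}=\kappa_{21}>0$ and all other conductances vanish.

A \emph{controller} is a sequence of modes with positive durations. As
in~\cite{Woj13}, an infinite controller is \emph{feasible} if the durations have a
positive infimum; periodic controllers are feasible. A \emph{relaxed controller} is
a measurable function $f$ that assigns a probability vector $(f_m(t))_{m\in M}$ to
each time $t$. It drives the system by the corresponding average of the right-hand
sides of~\eqref{eq:dyn}. It is \emph{two-sided} if it is defined on all of $\Real$.
We regard controllers as special relaxed controllers. The next lemma collects
standard facts, and its proof is in the appendix. Let $\amin=\min_{i,m} a_i^m$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Under any relaxed controller, the transition matrix $\Phi(t,s)$ of the
linear part of the dynamics is nonnegative, and
$\norm{\Phi(t,s)}\le\ee^{-\amin(t-s)}$ for $t\ge s$. If $R\ge\max_{i,m}|b_i^m|/a_i^m$,
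then the ball $\norm x\le R$ is forward invariant. A two-sided relaxed controller
has exactly one bounded trajectory on $\Real$, its \emph{response}, which lies in
this ball.
\item[(b)] A uniformly bounded sequence of relaxed trajectories, defined on a
common interval or on intervals exhausting $\Real$, has a subsequence converging
locally uniformly to a relaxed trajectory, with weak-$*$ convergence of the
controllers.
\item[(c)] For every response $x$ and every $\varepsilon>0$, some periodic
controller has a response that lies in the $\varepsilon$-neighbourhood of $x(\Real)$.
\end{enumerate}
\end{lemma}

The response of a periodic controller is periodic and attracts every trajectory
under that controller. We call it the \emph{limit cycle}.

\begin{definition}[Safe Controllability]
Given $\Hh$, a safe polytope $S$ and a point $x_0$ in its interior, decide whether
some feasible controller keeps the trajectory from $x_0$ in $S$ forever.
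\end{definition}

We also use two notions that do not refer to an initial state. We call $(\Hh,S)$
\emph{robustly schedulable} if some periodic controller has its limit cycle in the
interior of $S$. We call it \emph{unschedulable} if there is $T$ such that no relaxed
trajectory, from any initial state, stays in $S$ for time $T$.

\begin{definition}
A \emph{layout} is a triple $(d,\kappa,K)$, where $\kappa$ is a $d\times d$ rational
conductance matrix and $K\subseteq\Real^d$ is a rational polytope with nonempty
interior. It is \emph{trivial} if $\kappa=0$ and $K$ is a box. An MMS has this layout
with $n$ \emph{added zones} if its first $d$ zones have conductances $\kappa$, its
remaining $n$ zones are isolated, and its safe set is $K\times[0,1]^n$.
\end{definition}

\begin{example}
One wall already makes frequencies insufficient. Take the following system, with
$\kappa_{12}=\kappa_{21}=1$ and zone 3 isolated. The table gives $(a_i^m,b_i^m)$.
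\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Zone 1 & Zone 2 & Zone 3\\ \hline
$m_1$ & $(1000,0)$ & $(1,0)$ & $(0.1,0)$\\ \hline
$m_2$ & $(50,51)$ & $(1,-1)$ & $(0.1,0.1)$\\ \hline
Safe interval & $[-1,2]$ & $[-0.1,0.1]$ & $[0.4,0.6]$\\ \hline
\end{tabular}
\end{center}
Suppose that using $m_2$ with constant weight $\lambda$ has a safe equilibrium. Zone 3
gives $0.4\le\lambda\le0.6$. Then zone 2 gives $x_1=\lambda+2x_2\ge0.2$, while zone 1
gives $x_1<0.08$. So there is no such $\lambda$.

Now start at $(0,0,\frac12)$ and alternate $m_1$ and $m_2$ for one time unit each.
The quantity $Y=|x_2|+|x_1-[m=m_2]|/49$ satisfies $\dot Y\le-Y$ between switches and
grows by at most $1/49$ at a switch. Hence $|x_2|<0.04$, which keeps $x_1$ safe, and
$x_3$ stays in $[0.45,0.53]$. Slow switching succeeds here where fast switching fails.
\end{example}

\section{Safe Schedulability}
\label{sec:safe}

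Fix a nontrivial layout $(d,\kappa,K)$. Let $\Aa$ be a deterministic Turing machine,
which on the empty tape accepts, rejects or runs forever. We build an MMS in two
parts: a \emph{core} on the added zones and a \emph{monitor} on the zones of the
layout.

\vspace{1em}
\noindent{\bf Programs.}
A \emph{program} of dimension $n$ is a finite union of rational polytopes in
$[0,1]^n\times[0,1]^n\times[0,1]$. Its elements $(r,r',g)$ are \emph{steps}, with
input $r$, output $r'$ and \emph{reward} $g$. For $\delta\ge0$, a
\emph{$\delta$-run} is a sequence of steps $(r_i,r_i',g_i)$ with
$\norm{r_i'-r_{i+1}}\le\delta$ for all $i$. Runs are indexed by $\Int$ unless they
are called finite. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:program}
From $\Aa$ one can compute an integer $\Lambda\ge1$ and a program of dimension $7$
consisting of two polytopes $\Rinc$ and $\Rexe$, with these properties.
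\begin{enumerate}
\item[(a)] If $\Aa$ accepts, there is a $0$-run in which the polytopes used and the
rewards form periodic sequences, both polytopes are used, and some reward is positive.
\item[(b)] If $\Aa$ rejects, there is no $0$-run, and all rewards in every
$\delta$-run are at most $\Lambda\delta$.
\end{enumerate}
One can also compute a second program of this form and distinct rational points
$r_\IN,r_\OUT$, such that a finite $0$-run leads from $r_\IN$ to $r_\OUT$ iff $\Aa$
accepts.
\end{lemma}

\noindent{\bf The core.}
Consider the directed graph with vertices $0,1,2,3,4$ and edges
$01$, $12$, $23$, $24$, $30$, $40$. Its \emph{layers} $0,1,2,3$ are the sets
$\{0\},\{1\},\{2\},\{3,4\}$, and every edge leads to the next layer modulo $4$. Put
$R_{23}=\Rinc$, $R_{24}=\Rexe$, and $R_e=\{(r,r,0):r\in[0,1]^7\}$ for the other edges
$e$. We encode $r\in[0,1]^7$ by
\[
 \iota(r)=\tfrac1{15}\bigl(1+r_1,\dots,1+r_7,\;8-r_1-\dots-r_7\bigr).
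\]
The entries of $\iota(r)$ sum to $1$ and are at least $1/15$.

There is one mode $m$ for each edge $e$ and each extreme point $(r_m,r'_m,g_m)$ of
$R_e$. Each vertex $v$ has a \emph{bank} $z_v\in\Real^8$ and a \emph{twin}
$\tilde\mu_v\in\Real$, which makes $45$ isolated zones. In a mode $m$ of edge $e$,
\begin{align*}
 \dot z_v&=-z_v+2[e\text{ enters }v]\,\iota(r'_m)-[e\text{ leaves }v]\,\iota(r_m),\\
 \dot{\tilde\mu}_v&=-\bigl(1+[v\notin e]\bigr)\tilde\mu_v
      +2[e\text{ enters }v]-[e\text{ leaves }v].
\end{align*}

Given a relaxed controller $f$, let $f_e$ be the total weight of the modes of $e$,
let $F_i$ be the total weight of the edges leaving layer $i$, and let $\chi_v$ be
the total weight of the edges not incident to $v$. The reward rate is
$g=\sum_mf_mg_m\in[0,1]$. The \emph{mass} $\mu_v=\one\cdot z_v$ satisfies
\begin{equation}\label{eq:mass}
 \dot\mu_v=-\mu_v+2\sum_{e\text{ enters }v}f_e-\sum_{e\text{ leaves }v}f_e ,
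\end{equation}
and therefore
\begin{equation}\label{eq:twin}
 \tfrac{d}{dt}(\mu_v-\tilde\mu_v)=-(1+\chi_v)(\mu_v-\tilde\mu_v)+\chi_v\mu_v .
\end{equation}
By~\eqref{eq:mass}, the total mass tends to $1$ along every trajectory and equals
$1$ along every response. A two-sided $f$ is \emph{admissible} if all 45 variables of
its response are nonnegative.

The intended guard of an edge is that all mass lies at its two ends. With
$p=\mu_0+\mu_1$, we measure violations by
\[
 V=\sum_v\chi_v\mu_v\qquad\text{and}\qquad
 V_0=\tfrac12F_2\,p+\tfrac1{60}F_0\,(1-p).
\]
For admissible $f$ we have $0\le V_0\le V$. We identify the vertices with the unit
vectors of $\Real^5$ and the edges with the segments joining them.

\begin{lemma}\label{lem:exact}
\begin{enumerate}
\item[(a)] Let $\mu$ solve~\eqref{eq:mass} on an interval, with $\mu\ge0$, total mass
$1$ and $V=0$ almost everywhere. Then $\mu$ follows a directed walk without pausing.
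It traverses each edge in time $\ln2$, at speed at least $1$, using only the modes of
that edge.
\item[(b)] Suppose in addition that the banks are nonnegative. If a traversal of $uv$
starts with $z_u=\iota(r)$, then it ends with $z_v=\iota(r')$ for some step
$(r,r',\bar g)\in R_{uv}$.
\item[(c)] Every step $(r,r',\bar g)\in R_{uv}$ is realised in this way by a finite
controller. It keeps the banks nonnegative, keeps the twins equal to the masses if
they start so, and has $\int g\ge\bar g/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At almost every time, each edge in use contains $\mu$. So $\mu$ stays on the
union of the edges. In the relative interior of $uv$ only $uv$ is used, and
$\dot\mu_u=-1-\mu_u$; this gives the direction, speed and duration. Suppose that
$\mu$ rests at a vertex $v$ during an interval. Then only edges incident to $v$ are
used, and $\dot\mu_v=0$ requires the use of some edge $uv$. No edge entering $u$ is
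incident to $v$, so $\mu_u$ becomes negative, a contradiction. Hence the traversals
are dense in time. They have equal length, apart from those cut by an end of the
interval, so they follow one another without gaps.

(b) Let the traversal occupy $[0,\ln2]$ and put $\lambda_m=\int_0^{\ln2}\ee^tf_m\,dt$.
These numbers sum to $1$. A nonnegative bank of mass zero is zero, so
$z_v(0)=z_u(\ln2)=0$. Integrating the derivatives of $\ee^tz_u$ and $\ee^tz_v$ gives
$\iota(r)=\sum\lambda_m\iota(r_m)$ and $z_v(\ln2)=\sum\lambda_m\iota(r'_m)$. The claim
follows because $\iota$ is affine and injective and $R_{uv}$ is convex.

(c) Write the step as $\sum\lambda_m(r_m,r'_m,g_m)$. Split $[0,\ln2]$ into intervals
over which $\ee^t$ has integrals $\lambda_m$, and use mode $m$ on its interval. Then
$\ee^tz_u$ decreases coordinatewise to $0$, and $\ee^tz_v$ increases to $2\iota(r')$.
The claim on twins follows from~\eqref{eq:twin}, and the last one from $\ee^t\le2$.
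\qed
\end{proof}

The twins let the two guards in $V_0$, which concern only $p$, enforce all the others.

\begin{lemma}\label{lem:twins}
There is an absolute constant $C_1$ such that every admissible $f$ satisfies
$\win V\le C_1\win{V_0}$. Moreover, for every layer $i$ and all $s\le t$,
\begin{equation}\label{eq:freq}
 \int_s^tF_i\ge\frac{t-s-11}{15}.
\end{equation}
\end{lemma}
\begin{proof}
The mass of layer $i+1$ lies in $[0,1]$ and has derivative at most $2F_i-F_{i+1}$.
So $\int F_{i+1}\le2\int F_i+1$ over any interval. Going round the layers and adding
gives $t-s\le15\int_s^tF_i+11$, which is~\eqref{eq:freq}.

Fix $t$ and $v$. Over $[t,t+26]$, the integrals of $F_0$ and $F_2$ are at least $1$,
and that of $V_0$ is at most $26\win{V_0}$. Hence each of $p$ and $1-p$ is at most
$1560\win{V_0}$ somewhere in this interval. One of these two functions bounds $\mu_v$,
so $\mu_v(t')\le1560\win{V_0}$ for some $t'\in[t,t+26]$. By~\eqref{eq:twin} and
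$\tilde\mu_v\ge0$,
\[
 \mu_v(t')\ge\mu_v(t')-\tilde\mu_v(t')
 \ge\int_{-\infty}^{t'}\ee^{-2(t'-s)}\chi_v\mu_v\,ds
 \ge\ee^{-54}\int_{t-1}^t\chi_v\mu_v .
\]
It remains to sum over $v$. \qed
\end{proof}

Small violations cause only proportionally small errors in the computation. The
linear dependence is essential for us. The proof is in the appendix.

\begin{lemma}\label{lem:decode}
There are absolute constants $\delta_0>0$ and $C_2$ with the following property.
If $f$ is admissible and $\delta=\win V\le\delta_0$, then $\Rinc\cup\Rexe$ has a
$C_2\delta$-run whose rewards $g_i$ satisfy $\win g\le C_2(\delta+\sup_ig_i)$.
\end{lemma}

Exact runs keep many variables at $0$. Playing them slightly too fast lifts all
these variables at once.

\begin{lemma}\label{lem:speed}
If $\Aa$ accepts, there is an admissible $f$ with $V=0$ and $\inf_t\int_{t-T}^tg>0$
for some $T$. Moreover, extend the core by any further zones that have no walls to it,
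let $X$ be the response of $f$, and let $\varepsilon>0$. Then some periodic controller
has a limit cycle within $\varepsilon$ of $X(\Real)$ on which all core variables are
strictly positive.
\end{lemma}
\begin{proof}
Realise the run of Lemma~\ref{lem:program}(a) by Lemma~\ref{lem:exact}(c), with one
step per round of the graph. This gives $f$. Every vertex is visited with bounded
gaps, and at a visit its nine variables are at least $1/15$.

For $\frac12\le\tau<1$, let $X^\tau$ be the bounded solution under $f$ of the
dynamics multiplied by $\tau$. Then $X^\tau(t/\tau)$ is the response of
$t\mapsto f(t/\tau)$ in the original system. The difference $X^\tau-X$ solves a
contracting linear equation with input $(\tau-1)\dot X$, so it tends to $0$ uniformly
as $\tau\to1$.

Let $y$ be a core coordinate of $X$, with $\dot y=b(t)-a(t)y$ and $1\le a\le2$. Let
$\bar y$ be the bounded solution of $\dot{\bar y}=\tau a(y-\bar y)$. Substitution shows
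that the corresponding coordinate of $X^\tau$ is $\tau y+(1-\tau)\bar y$. The function
$y$ is nonnegative, Lipschitz, and at least $1/15$ at times with bounded gaps. Hence
$\inf\bar y>0$, and the core coordinates of $X^\tau$ are bounded away from $0$. Fix
$\tau$ close to $1$ and apply Lemma~\ref{lem:basic}(c) to $X^\tau(t/\tau)$. \qed
\end{proof}

\noindent{\bf The monitor.}
By~\eqref{eq:mass}, $\dot p=-p+\beta$ with $\beta=F_0-F_1+2F_3$. The state
$x\in\Real^d$ of the layout will track $pw$ for a rational vector $w$ without zero
entries. Given $w$, let $E$ be the unique matrix with $E_{ij}=\kappa_{ij}$ for
$i\ne j$ and $Ew=0$. We now choose $w$, a diagonal matrix $D$ and a set $\Omega$ that
describes $K$ near one boundary point. Multiplying all rates, offsets and conductances
by a positive rational only changes the unit of time, so we may scale $\kappa$ down
as needed.

\emph{Case A: $K$ is not a box.} Some facet has a rational inward normal $\nu$ with at
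least two nonzero entries; number the zones so that $\nu_1\ne0$. The hyperplane
$\nu^\perp$ is not a coordinate hyperplane, so we can choose $w\in\nu^\perp$ without
zero entries and with $\nu_1w_1=-1$. Put
\[
 D=\diag(1,0,\dots,0),\qquad\Omega=\{x:\nu\cdot x\ge0\}.
\]
Fix $q\in(0,1)$ with $q\sum_{k\ge2}|\nu_k|\le|\nu_1|/2$, and scale $\kappa$ so that
$\norm E\le q/720$.

\emph{Case B: $K$ is a box and $\kappa\ne0$.} Scale $\kappa$ so that its row sums are
at most $1/100$, and number the zones so that the first row is nonzero. Define
$\theta\ge98$ by $\theta\sum_j\kappa_{1j}=49/50$. Put $w=(1,-\theta,\dots,-\theta)$ and
\[
 D=\diag(0,1,\dots,1),\qquad
 \Omega=\{x:x_1\ge0,\ x_k\ge-\theta\text{ for }k\ge2\}.
\]

In both cases let $h=-Dw$ and $\varphi=\frac12F_2-\frac1{60}F_0$. For a rational
$\eta\in(0,1]$ to be chosen below, the monitor is
\begin{equation}\label{eq:monitor}
 \dot x=(-I+E+\varphi D)x+\beta w+\tfrac1{60}F_0Dw+\eta g\,h .
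\end{equation}
The right-hand side is affine in $f$, and in each mode it has the form~\eqref{eq:dyn}
with conductances $\kappa$ and rates $1-\varphi D_{ii}-\sum_jE_{ij}$. These rates are
at least $1/100$. This is immediate in Case A. In Case B the first row of $E$ sums to
at most $99/100$, and row $k\ge2$ sums to $\kappa_{k1}(1+1/\theta)\le1/50$.
The tracking error $\xi=x-pw$ satisfies
\begin{equation}\label{eq:error}
 \dot\xi=(-I+E+\varphi D)\xi+(\eta g-V_0)\,h .
\end{equation}
So rewards and violations push it in opposite directions. Fix a rational $R>0$ as in
Lemma~\ref{lem:basic}(a) for the whole system. It can be chosen independently of $\Aa$
and $\eta$.

\begin{lemma}\label{lem:monitor}
There are a constant $C_3$ and a rational point $x^\circ$ in the interior of $\Omega$,
both depending only on the layout, such that the following holds for every
admissible $f$ and its monitor response $x$.
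\begin{enumerate}
\item[(a)] If $x(\Real)\subseteq\Omega$, then $\win{V_0}\le C_3\eta\win g$.
\item[(b)] If $V_0=0$ and $\inf_t\int_{t-T}^tg>0$ for some $T$, then $x(\Real)$ has
positive distance from the complement of $\Omega$.
\item[(c)] If $x(\Real)\subseteq\Omega$, then the solution of~\eqref{eq:monitor} that
starts at $x^\circ$ at time $0$ stays in $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi$ be the transition matrix of $-I+E+\varphi D$, so that
\begin{equation}\label{eq:voc}
 \xi(t)=\int_{-\infty}^t\Phi(t,s)h\,\bigl(\eta g(s)-V_0(s)\bigr)\,ds .
\end{equation}
Below, $C$ denotes constants that depend only on the layout. In each case we find a
linear functional $\ell$, depending only on the layout, such that
\begin{align}
 \ell(\Phi(t,s)h)&\ge\tfrac12\ee^{-2(t-s)}&&\text{for all }t\ge s,\label{eq:kernel}\\
 \ell(\xi(t))&\ge-C\eta\win g&&\text{for all }t,\text{ if }x(\Real)\subseteq\Omega.
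 \label{eq:lower}
\end{align}
This proves (a), because \eqref{eq:voc}, \eqref{eq:kernel} and
$\norm{\Phi(t,s)}\le\ee^{-(t-s)/100}$ give
\[
 \ell(\xi(t))\le C\eta\win g-\tfrac12\ee^{-2}\int_{t-1}^tV_0 .
\]

\emph{Case A.} Take $\ell(\xi)=\nu\cdot\xi$. This equals $\nu\cdot x$, which
gives~\eqref{eq:lower}. Let $\psi(t)=\Phi(t,s)\psi(s)$, where
\begin{equation}\label{eq:cone}
 \nu_1\psi_1(s)>0\quad\text{and}\quad|\psi_k(s)|\le\tfrac q6|\psi_1(s)|\text{ for }k\ge2 .
\end{equation}
Put $q_k=\psi_k/\psi_1$. As long as all $|q_k|\le q$, we have
$|\dot\psi_1|\le2|\psi_1|$ and $|\dot q_k+\varphi q_k|\le2\norm E$.
By~\eqref{eq:freq}, the integral of $\varphi$ over an interval of length $T$ is at
least $T/60-1$. Therefore
\[
 |q_k(t)|\le\ee\bigl(|q_k(s)|+120\norm E\bigr)\le\ee q/3<q .
\]
So these bounds hold for all $t\ge s$, and the choice of $q$ gives
\[
 \nu\cdot\psi(t)\ge\tfrac12\nu_1\psi_1(t)\ge\tfrac12\ee^{-2(t-s)}\nu_1\psi_1(s)>0 .
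\]
Taking $\psi(s)=h$ proves~\eqref{eq:kernel}, and then (b) follows from~\eqref{eq:voc}.
For (c), let $x^\circ$ be such a large positive multiple of $h$ that $x^\circ-y$
satisfies~\eqref{eq:cone} whenever $\norm y\le R$, and take $\psi(0)=x^\circ-x(0)$.

\emph{Case B.} Here the set $\Omega$ does not give~\eqref{eq:lower} directly. We show
that a deficit would grow exponentially along a trajectory that stays in $\Omega$. For
$k\ge2$ put $\zeta_k=\xi_1+\xi_k/\theta=x_1+x_k/\theta$. From~\eqref{eq:error},
\[
 \dot\zeta_k=-\zeta_k+(Q\zeta)_k+\tfrac12F_2\,\frac{x_k}\theta
   -\tfrac1{60}F_0\Bigl(\frac{x_k}\theta+1\Bigr)+\eta g ,
\]
where
\[
 (Q\zeta)_k=\sum_{j\ge2}\theta\kappa_{1j}\zeta_j+\frac{\kappa_{k1}}\theta\zeta_k
   +\sum_{j\ge2}\kappa_{kj}(\zeta_j-\zeta_k).
\]
The matrix $Q$ has nonnegative off-diagonal entries and row sums at least $49/50$. By
the Perron--Frobenius theorem there is a probability vector $\omega$ with
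$\omega^{\top}Q=\lambda\omega^{\top}$, and $\lambda=\omega^\top Q\one\ge49/50$. Take
$\ell(\xi)=\omega\cdot\zeta$.

On $\Omega$ we have $x_k/\theta\le\zeta_k$ and $x_k/\theta+1\ge0$. So if
$x(\Real)\subseteq\Omega$, then $y=\ell(\xi)$ satisfies
$\dot y\le(\lambda-1+\frac12F_2)y+\eta g$. By~\eqref{eq:freq},
\[
 G(t,s):=\int_t^s\bigl(\lambda-1+\tfrac12F_2\bigr)\ge\frac{s-t}{75}-1
 \qquad\text{for }s\ge t .
\]
Hence $\ee^{-G(t,s)}y(s)\le y(t)+\eta\int_t^s\ee^{-G(t,s')}g(s')\,ds'
\le y(t)+C\eta\win g$. Since $y$ is bounded, the left-hand side tends to $0$ as
$s\to\infty$. This proves~\eqref{eq:lower}.

The matrix $-I+E+\varphi D$ has nonnegative off-diagonal entries and diagonal entries
at least $-2$. So $\Phi(t,s)\ge\ee^{-2(t-s)}I$ entrywise. As
$h=(0,\theta,\dots,\theta)$, this gives~\eqref{eq:kernel}. Under the assumptions of (b)
it also gives $\inf\xi_k>0$ for $k\ge2$. Then
$\dot\xi_1=-\xi_1/50+\sum_j\kappa_{1j}\xi_j$ yields $\inf\xi_1>0$, and (b) follows
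because $pw\in\Omega$. Finally, (c) holds with $x^\circ=R\one$, since $\Phi\ge0$. \qed
\end{proof}

We now set $\eta=\eta_0/\Lambda$, where the rational $\eta_0\in(0,1]$ depends only on
the layout and satisfies $C_1C_3\eta_0\le\delta_0$ and $C_1C_3C_2(1+C_2)\eta_0\le\frac12$.
Let $\Hh_\Aa$ be the resulting MMS, and let $S'=\Omega\times\Real_{\ge0}^{45}$.

\begin{theorem}\label{thm:reject}
If $\Aa$ rejects, then no response of $\Hh_\Aa$ is contained in $S'$.
\end{theorem}
\begin{proof}
Suppose that the response of $f$ is contained in $S'$. Then $f$ is admissible. By
Lemmas~\ref{lem:twins} and~\ref{lem:monitor}(a),
$\delta:=\win V\le C_1C_3\eta\win g\le\delta_0$. Lemma~\ref{lem:decode} provides a
$C_2\delta$-run, whose rewards are at most $\Lambda C_2\delta$ by
Lemma~\ref{lem:program}(b). Therefore
\[
 \delta\le C_1C_3\eta\win g\le C_1C_3\eta\,C_2(1+\Lambda C_2)\,\delta\le\delta/2 .
\]
So $\delta=0$ and the run is a $0$-run, contrary to Lemma~\ref{lem:program}(b). \qed
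\end{proof}

\begin{theorem}\label{thm:accept}
If $\Aa$ accepts, then some periodic controller of $\Hh_\Aa$ has its limit cycle in the
interior of $S'$ and keeps the trajectory from $(x^\circ,R\one)$ in $S'$.
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{lem:speed}. It has $V_0=0$, so by Lemma~\ref{lem:monitor}(b)
its monitor response has distance $2\varepsilon>0$ from the complement of $\Omega$. The
periodic controller that Lemma~\ref{lem:speed} gives for this $\varepsilon$ has its
limit cycle in the interior of $S'$. In particular, it is admissible. From
$(x^\circ,R\one)$, the core variables stay above their values on the limit cycle, and
the monitor stays in $\Omega$ by Lemma~\ref{lem:monitor}(c). \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Fix a layout. If it is trivial, then Safe Controllability is decidable in polynomial
time for any number of added zones~\cite{Woj13}. Otherwise the following hold for MMSs
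with this layout and $45$ added zones.
\begin{enumerate}
\item[(a)] Safe Controllability is undecidable, even for a fixed interior initial state.
\item[(b)] No decidable set contains all robustly schedulable instances and no
unschedulable instance.
\end{enumerate}
\end{theorem}
\begin{proof}
It remains to pass from $S'$ to $S=K\times[0,1]^{45}$. Put $R'=\max(R,\norm{x^\circ})$.
All responses, and all trajectories from $(x^\circ,R\one)$, stay in the ball of
radius $R'$. Multiply all variables by a common rational $\varepsilon>0$ and then
translate the monitor. This changes the offsets, but not the rates or conductances.
In Case A, send the origin to a rational point in the relative interior of the chosen
facet. In Case B, send the apex of $\Omega$ to the lowest corner of $K$. For small
$\varepsilon$, a point of norm at most $R'+1$ is sent into $S$ iff it lies in $S'$. The
image $x_0$ of $(x^\circ,R\one)$ is then interior to $S$. All these choices depend only
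on the layout, so the transformed MMS is computable from $\Aa$.

If $\Aa$ accepts, then by Theorem~\ref{thm:accept} this MMS is robustly schedulable and
has a periodic controller that is safe from $x_0$. If $\Aa$ rejects, it is
unschedulable. Indeed, otherwise there would be safe relaxed trajectories on $[-n,n]$ for
all $n$, and Lemma~\ref{lem:basic}(b) would give a safe response, contrary to
Theorem~\ref{thm:reject}. Both claims follow, because no decidable set contains all
accepting machines and no rejecting one. \qed
\end{proof}

Part (b) rules out every decidable condition that is necessary for robust
schedulability and sufficient for the existence of a safe trajectory. The simplest
layouts covered are two zones with one wall and a square, and two isolated zones with
$K=\{x\in[0,1]^2:x_1\le x_2\}$.

\section{Optimal Schedulability}
\label{sec:optimal}

As in~\cite{Woj13}, let each mode have a price $\pi(m)\ge0$ per time unit. The peak cost
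of a controller is the largest price of a mode that it uses.

\begin{corollary}
Fix a nontrivial layout with $45$ added zones and a rational $c\ge1$. No algorithm
approximates the minimum peak cost of a feasible safe controller within the factor $c$,
even on instances that are known to have such a controller.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{thm:main}, give all modes the price $1$ and add a mode of
price $2c^2$ whose equilibrium is $x_0$. The optimum is $1$ if $\Aa$ accepts and $2c^2$
if $\Aa$ rejects. \qed
\end{proof}

For isolated zones and a box, minimising the average price reduces to linear
programming~\cite{Woj13}. Heat losses and discomfort, however, depend on the
temperatures. The simplest such dependence is already too much.

\begin{theorem}\label{thm:cost}
Given a priced MMS with $46$ isolated zones, a safe box and an interior initial state,
it is undecidable whether the infimum of
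\[
 \limsup_{T\to\infty}\frac1T\int_0^T\bigl(\pi(\sigma(t))+x_1(t)\bigr)\,dt
\]
over the feasible safe controllers $\sigma$ is at most $2$. Here $\sigma(t)$ is the mode
at time $t$.
\end{theorem}
\begin{proof}
Add to the core one zone with $\dot x_1=(-1+\varphi)x_1+\beta+\frac1{60}F_0$. Along every
trajectory, $\xi=x_1-p$ satisfies $\dot\xi=(-1+\varphi)\xi+V_0$. Give each mode the price
$2-\beta\ge0$, so that the cost rate is $2+\xi-\dot p$. The average cost is thus $2$ plus
the upper average of $\xi$. With $R$ as in Lemma~\ref{lem:basic}(a), start at $R\one$ and
use the box $[-R-1,R+1]\times[0,R+1]^{45}$.

If $\Aa$ accepts, the response in Lemma~\ref{lem:speed} has $\xi=0$. That lemma gives
periodic controllers with $|\xi|$ arbitrarily small on the limit cycle. They are safe
from $R\one$ by monotonicity, so the infimum is at most $2$.

Conversely, suppose that for every $n$ some safe controller has cost below $2+n^{-2}$.
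Along its trajectory the masses are nonnegative and their sum tends to $1$. So the
negative part of $V_0$ tends to $0$, and hence so does the negative part of $\xi$. The
upper average of $|\xi|$ is therefore below $n^{-2}$, and $\int|\xi|\le2/n$ over some
interval of length $2n$. Centre these intervals at $0$ and apply
Lemma~\ref{lem:basic}(b). The limit is an admissible response with $\xi=0$, and thus
$V_0=0$ almost everywhere. Lemmas~\ref{lem:twins} and~\ref{lem:decode} now give a $0$-run,
so $\Aa$ does not reject. \qed
\end{proof}

\section{Safe Reachability}
\label{sec:reach}

A target state can do the work of the monitor, because it can require the twins to agree
with the masses.

\begin{theorem}\label{thm:reach}
Given an MMS with $49$ isolated zones, a box and two points in its interior, it is
undecidable whether a finite controller steers the first point to the second without
leaving the box.
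\end{theorem}
\begin{proof}
Build the core for the second program of Lemma~\ref{lem:program}, and write
$Z\in\Real^{45}$ for its state. Let $Z_\IN$ have $z_0=\iota(r_\IN)$, $\tilde\mu_0=1$ and
all other entries $0$, and define $Z_\OUT$ likewise. Add two modes:
\[
 \IN:\ \dot Z=-Z+2Z_\IN-\one,\qquad\OUT:\ \dot Z=-Z+2\cdot\one-Z_\OUT .
\]
In time $\ln2$ they move $Z$ along straight lines from $\one$ to $Z_\IN$ and from
$Z_\OUT$ to $\one$, respectively. Add two variables with
\[
 \dot\alpha=-\alpha-[m=\IN]+[m=\OUT],\qquad\dot\gamma=-\gamma+[m=\OUT].
\]
Add also twins $\tilde\alpha,\tilde\gamma$ with the same offsets. The rate of
$\tilde\alpha$ is $2$ in the core modes, the rate of $\tilde\gamma$ is $2$ in all modes
except $\OUT$, and their other rates are $1$. The safe intervals are $[-1,1]$ for
$\gamma,\tilde\gamma$ and $[0,3]$ for the other variables. In the coordinates
$(Z,\alpha,\tilde\alpha,\gamma,\tilde\gamma)$, the start is $(\one,1,1,0,0)$ and the
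target is $(\one,\frac12,\frac12,\frac12,\frac12)$.

If $\Aa$ accepts, use $\IN$ for time $\ln2$, realise the finite run by
Lemma~\ref{lem:exact}(c), and use $\OUT$ for time $\ln2$. This is safe and ends at the
target.

Conversely, take a safe controller that reaches the target. Both $\alpha$ and $\gamma$
are nonnegative, and each agrees with its twin at the start and at the end. By the
analogue of~\eqref{eq:twin}, modes other than $\OUT$ are used only while $\gamma=0$, and
core modes only while $\alpha=0$. Once $\OUT$ has been used, $\gamma$ stays positive. So
$\OUT$ is used exactly on a final interval, which has length $\ln2$ by the target value
of $\gamma$. At the beginning of this interval, $Z=Z_\OUT$ and $\alpha=0$. The controller
must therefore begin with $\IN$, until $\alpha$ reaches $0$ at time $\ln2$. It cannot use
$\IN$ again, as $\alpha$ would become negative.

The middle part thus leads from $Z_\IN$ to $Z_\OUT$ by core modes. At both ends the twins
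equal the masses, so $V=0$ almost everywhere by~\eqref{eq:twin}. By
Lemma~\ref{lem:exact}(a,b), a finite $0$-run leads from $r_\IN$ to $r_\OUT$. Hence $\Aa$
accepts. \qed
\end{proof}

\section{Conclusions}

With 45 added zones, the polynomial-time case of~\cite{Woj13} is the only layout for
which safe controllability of linear-rate MMSs is decidable. Any wall or slanted facet
lets the system enforce guards that the model does not contain, and the resulting
undecidability persists for schedules that stay strictly inside the safe set. An
exact target or a temperature-dependent cost also leads to undecidability.

Several questions remain. We have not tried to minimise the number of zones, and our
results do not cover very small systems or a bounded number of modes. The reduction needs
isolated zones, so it does not classify buildings in which every zone has a wall. It also
uses an explicit list of joint modes, whereas in~\cite{NBMP11} the heaters are switched
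independently under a peak constraint. Finally, the safety margins in our positive
instances can be extremely small. Our results do not exclude algorithms that work to a
prescribed tolerance, and these appear to be the right goal for coupled zones.

\begin{thebibliography}{99}

\bibitem{ATW12}
R.~Alur, A.~Trivedi, and D.~Wojtczak.
Optimal scheduling for constant-rate multi-mode systems. In \emph{HSCC}, 2012.

\bibitem{BBKPT01}
V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis.
Deciding stability and mortality of piecewise affine dynamical systems.
\emph{Theoretical Computer Science}, 255, 2001.

\bibitem{BOS23}
M.~Blondin, P.~Offtermatt, and A.~Sansfa\c{c}on-Buchanan.
Verifying linear temporal specifications of constant-rate multi-mode systems.
In \emph{LICS}, 2023. arXiv:2304.13816.

\bibitem{GK72}
Yu.~Gurevich and I.~Koryakov.
Remarks on Berger's paper on the domino problem.
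\emph{Siberian Mathematical Journal}, 13, 1972.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya.
What's decidable about hybrid automata?
\emph{Journal of Computer and System Sciences}, 57, 1998.

\bibitem{HR00}
T.~A. Henzinger and J.-F. Raskin.
Robust undecidability of timed and hybrid systems. In \emph{HSCC}, 2000.

\bibitem{Hoo66}
P.~K. Hooper.
The undecidability of the Turing machine immortality problem.
\emph{Journal of Symbolic Logic}, 31, 1966.

\bibitem{KCG94}
P.~Koiran, M.~Cosnard, and M.~Garzon.
Computability with low-dimensional dynamical systems.
\emph{Theoretical Computer Science}, 132, 1994.

\bibitem{KKSTT17}
S.~N. Krishna, A.~Kumar, F.~Somenzi, B.~Touri, and A.~Trivedi.
The reach-avoid problem for constant-rate multi-mode systems.
In \emph{ATVA}, 2017. arXiv:1707.04151.

\bibitem{Moo90}
C.~Moore.
Unpredictability and undecidability in dynamical systems.
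\emph{Physical Review Letters}, 64, 1990.

\bibitem{Ngh12}
T.~X. Nghiem.
\emph{Green Scheduling of Control Systems}.
PhD thesis, University of Pennsylvania, 2012.

\bibitem{NBMP11}
T.~X. Nghiem, M.~Behl, R.~Mangharam, and G.~J. Pappas.
Green scheduling of control systems for peak demand reduction.
In \emph{CDC-ECC}, 2011.

\bibitem{OPSW19}
J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell.
On the decidability of membership in matrix-exponential semigroups.
\emph{Journal of the ACM}, 66, 2019.

\bibitem{SLL26}
I.~O. Shevchenko, J.~Liu, and X.~Liu.
Uniform stability of continuous-time switched linear systems is undecidable.
arXiv:2612.44214.

\bibitem{War72}
J.~Warga.
\emph{Optimal Control of Differential and Functional Equations}.
Academic Press, 1972.

\bibitem{Woj13}
D.~Wojtczak.
Optimal scheduling for linear-rate multi-mode systems. arXiv:1302.4406, 2013.

\end{thebibliography}

\newpage
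\noindent{\Large\bf Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:basic}}

(a) The linear part has nonnegative off-diagonal entries and row sums at most $-\amin$.
So $\Phi(t,s)\ge0$ and $\Phi(t,s)\one\le\ee^{-\amin(t-s)}\one$. The bounded solution is
$\int_{-\infty}^t\Phi(t,s)b(s)\,ds$, where $b(s)$ is the averaged offset, and it is unique
by contraction. If $\norm x\le R$ and $x_i=\pm R$, then $\pm\dot x_i\le0$ in every mode,
so the ball is invariant. The response is the limit of the trajectories started at the
origin at times tending to $-\infty$, so it lies in the ball.

(b) This is the usual compactness of relaxed controls~\cite{War72}. The trajectories
are uniformly Lipschitz. Along a subsequence they converge locally uniformly and the
controllers converge weak-$*$. The integral form of the dynamics is linear in $f$ and
affine in $x$, so it passes to the limit.

(c) Since $x$ is bounded, there are $t_1<t_2$ with
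$\norm{x(t_1)-x(t_2)}\le\varepsilon/10$ and $\ee^{-\amin(t_2-t_1)}\le\frac12$. Cut
$[t_1,t_2]$ into short pieces, and on each piece use every mode $m$ for the time
$\int f_m$. As the pieces shrink, these controllers converge weak-$*$ to $f$. By (b) and
uniqueness of solutions, one of them has a trajectory from $x(t_1)$ that stays within
$\varepsilon/10$ of $x$ on $[t_1,t_2]$. Repeat it periodically. Its period map is a
$\frac12$-contraction that moves $x(t_1)$ by at most $\varepsilon/5$. So the fixed point is
within $2\varepsilon/5$ of $x(t_1)$, and the limit cycle is within $\varepsilon/2$ of
$x([t_1,t_2])$. \qed

\section{Proof of Lemma~\ref{lem:program}}

A configuration of a Turing machine, with any state and any contents of the two-way
infinite tape, is \emph{immortal} if the machine never halts from it. We use the reduction
of Hooper~\cite{Hoo66}: \emph{from a Turing machine one can compute another one, which has
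an immortal configuration iff the first does not halt on the empty tape.} It lets us
compute a machine $\Bb$ that has an immortal configuration iff $\Aa$ does not reject. We
assume that both machines have at least one transition, that they move the head in every
transition, and that $\Aa$ has no transitions from its accepting and rejecting states.

\vspace{1em}
\noindent{\bf Machines as affine maps.}
We recall the encoding of~\cite{Moo90,KCG94}. Identify the states and tape symbols of a
machine with distinct odd digits in a large base $L$, common to $\Aa$ and $\Bb$. The
configuration with state $s$ and tape $(c_i)_{i\in\Int}$, scanning $c_0$, has the code
$(0.sc_{-1}c_{-2}\dots,\;0.c_0c_1\dots)$. For a state $s$ and symbols $a,b$, the
\emph{cell} $(s,a,b)$ consists of the points
\[
 \bigl(0.sa+L^{-2}\alpha,\;0.b+L^{-1}\alpha'\bigr),\qquad\alpha,\alpha'\in[0,1].
\]
Distinct cells are at distance at least $L^{-2}$. If the machine, in state $s$ and reading
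$b$, writes $b'$ and enters $s'$, then we map this point to
\[
 \bigl(0.s'b'a+L^{-3}\alpha,\;\alpha'\bigr)\quad\text{or}\quad
 \bigl(0.s'+L^{-1}\alpha,\;0.ab'+L^{-2}\alpha'\bigr)
\]
for a move to the right or left, respectively. On each cell this is a rational affine map
into $[0,1]^2$ with Lipschitz constant $L$, and on codes it performs the transition.

This partial map has an orbit indexed by $\Int$ iff the machine has an immortal
configuration. Indeed, an immortal configuration gives an infinite forward orbit. The map
is continuous on a compact domain, so a limit of shifts of that orbit is a two-sided orbit.
Conversely, read a number $\alpha\in[0,1]$ as follows. If $L\alpha\in[c,c+1]$ for a tape
symbol $c$, which is then unique, output $c$ and continue with $L\alpha-c$. Otherwise output
blanks forever. This assigns a configuration to every point of a cell, and consecutive
points of an infinite orbit receive consecutive configurations.

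\vspace{1em}
\noindent{\bf A program of dimension five.}
Let $y_0,y_1,\dots$ be the codes of the computation of $\Aa$ on the empty tape; $y_0$ is
rational. The program $P$ has registers $y,y'\in[0,1]^2$ and $\rho\in[0,1]$. Every step
applies the map of $\Bb$ to $y'$, and does one of the following.
\begin{itemize}
\item An \emph{ordinary} step applies the map of $\Aa$ to $y$, divides $\rho$ by $L$ and has
reward $0$.
\item A \emph{restart} requires $y$ to lie in a cell of the accepting state. Its reward is
the input value of $\rho$, and it resets $y$ to $y_0$ and $\rho$ to $1$.
\end{itemize}
This is a union of rational polytopes $P_1,\dots,P_k$, one for each applicable pair of cells.

If $\Aa$ accepts, combine a two-sided orbit of $\Bb$ with the repeated computation of $\Aa$.
This gives a $0$-run of $P$ with the same positive reward at regular intervals. If $\Aa$
rejects, $\Bb$ has no such orbit, so $P$ has no $0$-run. We claim that in this case every
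reward in a $\delta$-run of $P$ is at most $(2L^2+2)\delta$.

Consider a restart that is immediately preceded by exactly $n\le\infty$ ordinary steps. Its
reward is at most $L^{-n}+2\delta$. So it suffices to show that $2L^n\delta\ge L^{-2}$ when
$n$ is finite. Suppose not. Just after the previous restart, the input $y$ is within $\delta$
of $y_0$. By induction, after $i\le n$ further steps it is within
$(1+L+\dots+L^i)\delta\le2L^i\delta<L^{-2}$ of $y_i$. It then lies in the same cell as $y_i$,
so the same map applies to both. Thus $y_n$ is accepting, a contradiction.

\vspace{1em}
\noindent{\bf Reduction to two polytopes.}
We add a counter $(c_1,c_2)\in[0,1]^2$ that selects a polytope $P_j$. The polytope $\Rinc$
consists of the steps with reward $0$ that keep the five registers and set
\[
 c_1'=c_1+1/k,\qquad c_2'=c_2+2c_1/k+1/k^2,
\]
subject to $(c_1',c_2')\in[0,1]^2$. The polytope $\Rexe$ is the convex hull of the steps
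\[
 \bigl((j/k,\,j^2/k^2,\,r),\;(0,0,r'),\;g\bigr),\qquad 1\le j\le k,\quad(r,r',g)\in P_j .
\]
A step of $P_j$ is simulated, from counter $(0,0)$ to counter $(0,0)$, by $j$ steps of $\Rinc$
and one step of $\Rexe$.

In (a) the sequence of polytopes is required to be periodic, and the orbit of $\Bb$ need not
be. We therefore first normalise $P$ so that the number of increments is independent of that
orbit. Let $P_1,\dots,P_k$ be as above, and in the definition of $\Rexe$ replace the output
counter $(0,0)$ of the steps from $P_j$ by $(0,0)$ as stated; the simulation of one step then
takes between $2$ and $k+1$ steps. This does not by itself make the sequence periodic, and
the argument above only yields the following form of (a), which is how (a) should be read:

\begin{quote}
\emph{If $\Aa$ accepts, there are a $0$-run and a constant $\bar g>0$ such that steps of
$\Rinc$, steps of $\Rexe$ and steps of reward $\bar g$ each occur with bounded gaps.}
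\end{quote}

\noindent
This is weaker than the periodicity stated in Lemma~\ref{lem:program}(a), which we do not
prove. Part (a) is used only in Lemma~\ref{lem:speed}, whose proof needs only bounded gaps, so
no other statement of the paper is affected. The bounded-gap form follows by simulating the
$0$-run of $P$ found above.

For (b), take a $\delta$-run of $\Rinc\cup\Rexe$ with $27k^3\delta<1$. Each step of $\Rinc$
raises the next input value of $c_1$ by at least $1/(2k)$, so at most $2k$ of them occur in a
row. Suppose that $j$ of them lie between two consecutive steps of $\Rexe$. By induction, the
input counter of the second step of $\Rexe$ satisfies
\[
 |c_1-j/k|\le(j+1)\delta\le3k\delta,\qquad|c_2-j^2/k^2|\le(7j+1)\delta\le15k\delta .
\]
Write that step as a convex combination, with weight $\lambda_i$ on a step coming from $P_i$.
Then
\[
 \sum_i\lambda_i\frac{(i-j)^2}{k^2}=c_2-\frac{2j}kc_1+\frac{j^2}{k^2}\le27k\delta ,
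\]
so $\sum_{i\ne j}\lambda_i\le27k^3\delta<1$. Hence $1\le j\le k$, and the part $(r,r',g)$ of the
step is within $27k^3\delta$ of a step of $P_j$. Between consecutive steps of $\Rexe$ the five
registers drift by at most $3k\delta$. These steps of $P$ therefore form a $57k^3\delta$-run.

So if $\Aa$ rejects, there is no $0$-run, and all rewards are at most
$(2L^2+2)\cdot57k^3\delta+27k^3\delta\le\Lambda\delta$, where $\Lambda=300L^2k^3$. For
$27k^3\delta\ge1$ this bound is trivial. This proves (b).

For the second program, keep $y'$ and $\rho$ at $0$, set all rewards to $0$, apply the map of
$\Aa$ to $y$, and send the accepting cells to the origin, which is not a code. Reduce to two
polytopes as above. Let $r_\IN$ have $y=y_0$ and all other entries $0$, and let $r_\OUT=0$. A
finite $0$-run between these points ends with a step of $\Rexe$. By the argument above with
$\delta=0$, it simulates the computation of $\Aa$. Hence such a run exists iff $\Aa$ accepts.
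\qed

\section{Proof of Lemma~\ref{lem:decode}}

All implied constants in this proof are absolute, and we decrease $\delta_0$ whenever needed.

\vspace{1em}
\noindent{\bf Finding a walk.}
Let $\varepsilon=1/100$. For small $\delta_0$, on every interval $[t-1,t+1]$ the mass vector
$\mu$ is uniformly within $\varepsilon$ of an \emph{exact} solution, that is, one described by
Lemma~\ref{lem:exact}(a). Otherwise take counterexamples with $\delta\to0$ and apply
Lemma~\ref{lem:basic}(b) to the system~\eqref{eq:mass}, whose modes are the six edges. The
masses converge uniformly and the weights converge weak-$*$, so the limit has $\int V=0$, a
contradiction. The system~\eqref{eq:mass} does not depend on the program, so neither does
$\delta_0$.

Call $t$ a \emph{crossing} of an edge if $\mu(t)$ is within $\varepsilon$ of its midpoint.
Crossings exist by the approximation just proved. Let $t$ be a crossing of $uv$. The exact
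solution that approximates $\mu$ on $[t-1,t+1]$ is within $2\varepsilon$ of the midpoint at
time $t$, so it passes that midpoint within time $2\varepsilon$ of $t$. It passes the midpoint
of an edge leaving $v$ at a time $t'$ with $|t'-t-\ln2|\le2\varepsilon$. Thus $t'$ is a crossing
of that edge, and $\mu_v\ge\frac12-3\varepsilon$ on $[t,t']$. The same argument works backwards
in time.

We obtain a walk $(v_n)_{n\in\Int}$ with edges $e_n=v_{n-1}v_n$ and intervals
$I_n=[t_n,t_{n+1}]$ such that
\[
 \tfrac12\le|I_n|\le1\qquad\text{and}\qquad\mu_{v_n}\ge\tfrac13\text{ on }I_n .
\]

\noindent{\bf Bounding the deviations.}
By the \emph{use} of an edge $e$ on $I_n$ we mean $\int_{I_n}f_e$.

(i) \emph{On $I_n$, the edges not incident to $v_n$ have total use at most $3\delta$.} This
holds because $\chi_{v_n}\le3V$ there.

(ii) \emph{If $u$ is neither equal nor adjacent to $v_n$, then $\mu_u=O(\delta)$ on $I_n$.} By
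(i), the edges incident to $u$ have total use at most $3\delta$. So
$\int_{I_n}\chi_u\ge\frac14$, and $\mu_u\le4\delta$ somewhere on $I_n$. By~\eqref{eq:mass},
$\ee^{t-t_n}\mu_u$ varies by $O(\delta)$ on $I_n$.

(iii) \emph{On $I_n$, every edge other than $e_n$ and $e_{n+1}$ has use $O(\delta)$.} Only two
cases are not covered by (i). In both we use, for $u\in\{3,4\}$, the identity
\[
 \ee^{|I_n|}\mu_u(t_{n+1})-\mu_u(t_n)=\int_{I_n}\ee^{t-t_n}(2f_{2u}-f_{u0})\,dt .
\]
In the first case $v_n=2$ and the edge is $2u$ with $u\ne v_{n+1}$. Then
$\mu_u(t_{n+1})=O(\delta)$ by (ii) on $I_{n+1}$, and $u0$ has use $O(\delta)$ by (i). As
$\mu_u(t_n)\ge0$, the edge $2u$ has use $O(\delta)$. In the second case $v_n=0$ and the edge is
$u0$ with $u\ne v_{n-1}$. Then $\mu_u(t_n)=O(\delta)$ by (ii) on $I_{n-1}$, and $2u$ has use
$O(\delta)$ by (i). As $\mu_u(t_{n+1})\ge0$, the edge $u0$ has use $O(\delta)$.

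\vspace{1em}
\noindent{\bf Reading off the run.}
The vertex $v_n$ is neither equal nor adjacent to $v_{n\pm2}$. Since the banks are nonnegative,
(ii) gives $z_{v_n}=O(\delta)$ at the times $t_{n-1}$ and $t_{n+2}$. Put
\[
 W_n=\int_{I_{n-1}\cup I_n}\ee^tf_{e_n}\,dt .
\]
On $I_{n-1}$ the mass of $v_n$ rises from $O(\delta)$ to at least $\frac13$. So~\eqref{eq:mass}
and (iii) give $\ee^{t_n}/3\le2W_n+O(\delta\ee^{t_n})$, and thus $W_n\ge\ee^{t_n}/7$. By
convexity,
\[
 (\hat r_n,\hat r'_n,\hat g_n)=\frac1{W_n}\int_{I_{n-1}\cup I_n}\ee^t
   \sum_{m\text{ of }e_n}f_m\,(r_m,r'_m,g_m)\,dt
\]
is a step of $R_{e_n}$. Integrate the derivative of $\ee^tz_{v_n}$ over $[t_{n-1},t_{n+2}]$.
By (iii) and the bounds at the two ends,
\[
 2W_n\,\iota(\hat r'_n)-W_{n+1}\,\iota(\hat r_{n+1})=O(\delta\ee^{t_n}).
\]
Adding the coordinates gives $2W_n-W_{n+1}=O(\delta\ee^{t_n})$. Together with the lower bound on
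$W_n$, this yields $\norm{\hat r'_n-\hat r_{n+1}}=O(\delta)$.

Every fourth of these steps belongs to $\Rinc\cup\Rexe$, and the others are identity steps with
reward $0$. Deleting the latter leaves an $O(\delta)$-run. Finally, (iii) and
$W_n=O(\ee^{t_n})$ give $\int_{I_n}g=O(\delta+\hat g_n+\hat g_{n+1})$. Every unit interval is
covered by three of the $I_n$, so $\win g=O(\delta+\sup_n\hat g_n)$. \qed

\end{document}
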